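# Fewer Experts than Clusters: The Capacity of a Top-1 Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard theoretical account of a Mixture-of-Experts (MoE) layer is that the router finds the clusters of the data and gives each cluster its own expert. Chen et al. (2022) proved this for a classification problem with $K$ clusters in dimension $d$ that no single expert can solve, using at least order $K\log K$ experts. We determine how many experts that problem needs. For each fixed $M$, a linear top-1 router with $M$ experts can handle $\Theta((\log d)^{M-1})$ clusters. Throughout the range $K\le d^{1-\Omega(1)}$, the optimal number of experts is $\Theta(1+\log K/\log\log d)$, whereas routing by cluster requires $K$. The lower bound allows experts of any width and activation, and weights of any size. For fixed $K$, two experts suffice, with a routing decision that is independent of the cluster. An exponential saving can also be learned: from a random initialization, stochastic gradient descent reaches vanishing test error with $O(\log K)$ experts.

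## 1 Introduction

A sparse MoE layer holds several expert networks and a router that selects a few of them for each input (Jacobs et al., 1991; Shazeer et al., 2017; Fedus et al., 2022). Sparsity keeps the computation per input small. Every expert must still be stored, so the number of experts is a basic cost of the architecture.

Chen et al. (2022) introduced a distribution on which the benefit of routing can be proved. An example from cluster $k$ contains a patch that identifies $k$, a patch that carries the label, and a misleading patch borrowed from another cluster. Every two clusters interfere in this way, and a single two-layer convolutional network (CNN) errs on at least one example in eight. Chen et al. show that gradient descent overcomes the interference by separating the clusters. Their layer has $\Theta(K\log K\log\log d)$ experts, so that each cluster is claimed by some expert at initialization.

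Since all pairs of clusters interfere, one might expect that only the logarithmic factors can be saved. We therefore ask:

> *How many experts are needed when every cluster interferes with every other one? And does a successful router have to recover the clusters?*

It turns out that the router does much better by splitting every cluster, according to how the two feature patches of an example relate to each other. Our contributions are the following.

- We first show that routing by cluster has error at least $\frac18(\frac1M-\frac1K)$ with $M$ experts (Theorem 4.1).
- We construct layers with the same linear top-1 router whose error is at most $(c\log d)^{-(M-1)}$, up to a negligible term. Only the negligible term remains once $K\le(c\log d)^{M-1}$ (Theorem 4.2).
- We prove that both the base $\log d$ and the exponent $M-1$ are optimal (Theorem 4.3). This determines the required number of experts up to a constant factor, and exactly when $K$ is a non-integer power of $\log d$ (Corollary 4.4).
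- For $K\le c\log d$, we give an accurate two-expert layer whose routing decision carries no information about the cluster (Proposition 4.5).
- Finally, we prove that stochastic gradient descent (SGD) learns the problem with $O(\log K)$ single-filter experts that have a leaky tanh activation (Theorem 4.6).

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Logarithms are natural. The constants $c,C$, and those hidden in asymptotic notation, may depend on the fixed parameters $C_1,C_2,P,\sigma_p,\tau,\kappa$ of Section 3. They never depend on $K$, $M$ or $d$.

## 2 Related Work

**Training MoE on Clustered Data.** The closest work is Chen et al. (2022). We use their distribution and their router, and our lower bounds start from the four-point identity behind their Theorem 4.1. Dikkala et al. (2023) study routers that learn the clusters of a Gaussian mixture. Training guarantees for other models are given by Kawata et al. (2025), Liao and Kyrillidis (2026) and Candocia et al. (2026). These three analyses use at least order $K\log K$ experts to cover $K$ latent components. To our knowledge, no guarantee with fewer experts than clusters was known for the distribution of Chen et al., and no lower bound was known for more than one expert.

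**Expressive Power of MoE.** Exponential gains in expressivity are known to come from depth (Wang and E, 2025) and from activating many experts at once (Boix-Adserà and Rigollet, 2025). Top-1 routing, in contrast, multiplies the number of linear regions by only the number of experts (Su et al., 2026). Our exponential gain concerns the number of interfering clusters, and it occurs in one layer with one active expert. Empirically, Wang et al. (2026) and Lasy et al. (2026) find that the experts of language models often do not correspond to coherent domains.

**Techniques.** Comparing indices through geometrically growing weights is classical in threshold logic (Muroga, 1971). Encoding differences at relative precision along a tree resembles the metric compression of Indyk and Wagner (2017). The router that we learn is a random covering array, and the logarithmic size of such arrays goes back to Kleitman and Spencer (1973). One-step feature learning is analyzed by Ba et al. (2022) and Damian et al. (2022), and Kawata et al. (2025) train a router in one step. Our analysis of the experts adapts the perceptron-type arguments of Brutzkus et al. (2018) and Ji and Telgarsky (2020).

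## 3 Problem Setting and Preliminaries

### 3.1 Data distribution

Fix constants $0<C_1\le C_2$, $P\ge4$, $\sigma_p>0$ and $\tau\in(0,1)$. Throughout, $d$ is sufficiently large and $2\le K\le d^{1-\tau}$. The label signals $v_1,\dots,v_K$ and the cluster centers $c_1,\dots,c_K$ form an orthonormal family in $\mathbb R^d$.

**Definition 3.1** (Chen et al., 2022). Draw the following independently:

- a uniform ordered pair $(k,k')$ of distinct elements of $[K]$;
- uniform signs $y,\epsilon\in\{\pm1\}$;
- amplitudes $\alpha,\beta,\gamma$ from distributions $\mathcal D_\alpha,\mathcal D_\beta,\mathcal D_\gamma$ on $[C_1,C_2]$;
- Gaussian patches $\xi_4,\dots,\xi_P\sim N(0,(\sigma_p^2/d)I_d)$.

The example belongs to cluster $k$ and has label $y$. Its input $x$ consists of the patches
$$y\alpha v_k,\qquad \beta c_k,\qquad \epsilon\gamma v_{k'},\qquad \xi_4,\dots,\xi_P$$
in any order.

We write the sum of the patches as $z=z_{\rm sig}+\zeta$, where $\zeta=\sum_p\xi_p\sim N(0,\sigma_\zeta^2I_d)$ and $\sigma_\zeta^2=(P-3)\sigma_p^2/d$. The next assumption is used only for lower bounds.

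**Assumption 3.2.** We have $\mathcal D_\alpha=\mathcal D_\gamma$, and this distribution has a density bounded by a constant $\kappa\ge1$.

The first condition is the hypothesis of the single-expert bound of Chen et al. Both conditions hold in Settings 3 and 4 of their experiments.

### 3.2 Structure of the MoE layer

An *expert* is any function of the form
$$f_m(x)=\sum_{p=1}^P g_m(x^{(p)})$$
with $g_m$ measurable. This covers two-layer CNNs with any width, activation, biases and output weights. A *single-filter* expert has $g_m=\sigma(\langle w_m,\cdot\rangle)$. It is *linear* if $\sigma(t)=t$ and *cubic* if $\sigma(t)=t^3$.

The router has parameters $\Theta=(\theta_1,\dots,\theta_M)$. It computes the scores $h_m(x)=\langle\theta_m,z\rangle$ and selects $m(x)=\arg\max_m h_m(x)$, with ties going to the smallest index. With $\pi=\operatorname{softmax}(h)$, the output of the layer and its test error are
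$$F(x)=\pi_{m(x)}(x)f_{m(x)}(x),\qquad \operatorname{err}(F)=\mathbb P\big(yf_{m(x)}(x)\le0\big).$$

### 3.3 Training algorithm

For training we use single-filter experts with $\sigma(t)=\tanh t+\lambda t$, a form suggested by LeCun et al. (1998). Let $W=(w_1,\dots,w_M)$ and $\ell(u)=\log(1+e^{-u})$.

**Algorithm 1** (SGD with noisy top-1 routing).

1. Set $\Theta^{(0)}=0$, and draw the entries of $W^{(0)}$ independently from $N(0,1)$.
2. For $t=0,\dots,T$, draw $B$ fresh examples. Add independent $\mathrm{Unif}[0,1]$ perturbations to their scores, and let $m_i$ maximize the perturbed score of example $i$. Holding the $m_i$ fixed, set
$$\mathcal L^{(t)}=\frac1B\sum_{i=1}^B\ell\big(y_i\pi_{m_i}(x_i)f_{m_i}(x_i)\big),$$
$$W^{(t+1)}=W^{(t)}-\eta\nabla_W\mathcal L^{(t)},\qquad \Theta^{(t+1)}=\Theta^{(t)}-\eta_{r,t}\nabla_\Theta\mathcal L^{(t)}.$$
3. Return the iterate at a uniformly random time in $[T]$.

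The loss, the perturbations and the zero initialization of the router follow Chen et al. Their algorithm differs in using cubic experts, a small initialization, normalized expert gradients and a fixed training set.

## 4 Main Results

We begin with the cost of routing by cluster.

**Theorem 4.1** (Routing by cluster needs many experts). *Suppose that $\mathcal D_\alpha=\mathcal D_\gamma$ and that the selected expert is an arbitrary function of the center patch and the Gaussian patches. With $M$ experts,*
$$\operatorname{err}(F)\ge\frac{K/M-1}{8(K-1)}.$$

The case $M=1$ is the bound $1/8$ of Chen et al. A linear router that also looks at the feature patches does exponentially better. Define
$$\rho=\frac{C_2}{C_1},\qquad R=5\rho^2,\qquad L=\Big\lfloor\frac{\tau\log d}{4\log R}\Big\rfloor,\qquad \omega_d=\exp(-d^{\tau/5}).$$

**Theorem 4.2** (Few experts perform well). *For every $M\ge2$, there is a layer with $M$ two-layer ReLU CNN experts, each with $O(K)$ filters, such that*
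$$\operatorname{err}(F)\le\begin{cases}\omega_d,&K\le L^{M-1},\\ L^{-(M-1)}+\omega_d,&K>L^{M-1}.\end{cases}$$
*The same bound is achieved by $4M-5$ single-filter linear experts, and by $4M-5$ single-filter cubic experts.*

For any fixed $K$, two ReLU experts or three linear experts therefore suffice as $d\to\infty$. No choice of experts or weights improves the exponent $M-1$.

**Theorem 4.3** (Matching lower bound). *Under Assumption 3.2, every layer with $M$ experts satisfies*
$$\operatorname{err}(F)\ge\frac1{16}\left(\frac1{(CM^8\log d)^{M-1}}-\frac1K\right).$$

For fixed $M\ge2$, the two theorems locate a transition at $K\asymp(\log d)^{M-1}$. Below it, the optimal error is at most $\omega_d$. Above it, the optimal error has order $(\log d)^{-(M-1)}$. We can also let $M$ grow.

**Corollary 4.4** (The number of experts). *Suppose Assumption 3.2 holds. Let $2\omega_d\le\delta<1/8$ and $N=\min\{K,1/\delta\}$. The least number $M^*$ of experts that achieves error at most $\delta$ satisfies*
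$$M^*=\Theta\left(1+\frac{\log N}{\log\log d}\right).$$
*If $N=(\log d)^{a+o(1)}$ for a fixed non-integer $a>0$, then $M^*=\lceil a\rceil+1$ for all large $d$. Routing by cluster requires at least $N/9$ experts.*

Chen et al. assess a router by its *dispatch entropy*, the conditional entropy of the cluster given the selected expert. An accurate layer can have the largest possible value.

**Proposition 4.5** (Routing independently of the cluster). *If $K\le L$, there is a layer with two ReLU CNN experts and error at most $\omega_d$ that sends exactly half of every cluster to each expert. Its dispatch entropy is $\log K$.*

These constructions use knowledge of the signals. Our last theorem shows that SGD, without this knowledge, comes within a factor $O(\log\log d)$ of the optimal number of experts.

**Theorem 4.6** (SGD succeeds with logarithmically many experts). *There are constants $C_0,K_0,\eta>0$ with the following property. Let $K_0\le K\le d^{1-\tau}$, and run Algorithm 1 with*
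$$M=\lceil C_0\log K\rceil,\qquad \lambda=1/\log K,\qquad B=K^4,\qquad T=d^4.$$
*Use either of the router schedules*

*(a) $\eta_{r,0}=C_0KM^2$, and $\eta_{r,t}=0$ for $t\ge1$;*

*(b) $\eta_{r,t}=d^{15}$ for all $t$.*

*With probability $1-O(1/K)$, the returned layer has the following two properties.*

- *(Test error is small.) $\operatorname{err}(F)\le1/d$.*
- *(The router splits each cluster by label.) With probability at least $1-d^{-11}$, a fresh example satisfies $y=\operatorname{sign}\langle w^{(0)}_{m(x)},c_k\rangle$.*

Under both schedules, the router is essentially determined by its first update. In (a) it is frozen by hand. In (b) it stops moving because the softmax saturates. We have not optimized the constants or the polynomial exponents.

The second property reverses the division of labor found by Chen et al., where the router reads the centers and the experts read the label signals. Here the router reads the label signals, and the selected expert can recover the label from the center alone.

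## 5 Overview of Key Techniques

Fix a list of at most $d^2$ vectors of norm $O(d^{\tau/4}\sqrt K)$. Call an example *quiet* for the list if $|\langle a,\xi_p\rangle|\le d^{-\tau/8}$ for every listed vector $a$ and every $p$. Each of these inner products is Gaussian with standard deviation $O(d^{-\tau/4})$. A union bound gives
$$\mathbb P(\text{not quiet})\le2Pd^2\exp(-cd^{\tau/4})\le\omega_d.\tag{5.1}$$

**Main Difficulty 1: Every Two Clusters Conflict.** An expert that trusts $v_i$ more than $v_j$ is right when $(k,k')=(i,j)$, but it can be wrong when $(k,k')=(j,i)$.

**Key Technique 1: Routing by Comparison.** An expert that ranks the features is right whenever the label signal outranks the feature noise. One linear score can certify this, despite the random amplitudes. For $q:[K]\to[L]$ and $s\in\{\pm1\}$, define
$$\theta(q,s)=\sum_jR^{q(j)}(sv_j-3\rho c_j),\qquad w(q)=\sum_jR^{L-q(j)}v_j.$$
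Both vectors have norm $O(d^{\tau/4}\sqrt K)$.

**Lemma 5.1.** *Consider an example that is quiet for these two vectors. The score $\langle\theta(q,s),z\rangle$ is positive if $\epsilon=s$ and $q(k')>q(k)$, and it is negative otherwise. If $q(k')>q(k)$, the linear and the cubic expert with filter $w(q)$ both classify the example correctly.*

We give each cluster an address with $M-1$ digits in base $L$, and use one expert per digit. A single further expert handles all remaining examples.

**Main Difficulty 2: Routers with Many Scales.** For the lower bound we want to find two clusters that the router treats alike. The weights are unbounded, and different pairs of scores may compete at unrelated scales. Rounding every pairwise difference of weights separately would give $(\log d)^{\Theta(M^2)}$ classes of clusters.

**Key Technique 2: Rounding Along a Spanning Tree.** We round the feature weights only along the $M-1$ edges of a minimum spanning tree. The Gaussian patches leave $O(\log d)$ visible scales on each edge. Once those scales are fixed, the center weights contribute no further factor of $\log d$.

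To state the result, fix distinct $i,j\in[K]$. For $a,b\in\{i,j\}$, let $\bar b$ be the element of $\{i,j\}$ other than $b$, and set
$$x_{ab}=(\beta c_a,\ \alpha v_b,\ -\gamma v_{\bar b},\ \xi_4,\dots,\xi_P).\tag{5.2}$$
The four inputs share one draw of $\alpha,\beta,\gamma$ and the Gaussian patches. Let $\chi_{ij}$ be the probability that all four go to the same expert.

**Lemma 5.2.** *Under Assumption 3.2, for every linear router with $M$ experts there is a partition of $[K]$ into at most $(CM^8\log d)^{M-1}$ classes such that $\chi_{ij}\ge1/2$ for all distinct $i,j$ in the same class.*

**Main Difficulty 3: Too Few Experts to Cover the Clusters.** When $M\ll K$, training cannot start by finding a specialist for each cluster.

**Key Technique 3: A Covering Code from Saturation.** The first update transfers each expert's random response to $c_j$ into its router weight on $v_j$. Because $\tanh$ saturates, these weights are bounded, and each is near either extreme with constant probability. Among $O(\log K)$ experts, every pattern $(k,k',y,\epsilon)$ then has an expert with almost the largest possible score. An expert whose response to $c_k$ has the wrong sign cannot compete with it.

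**Lemma 5.3.** *In the setting of Theorem 4.6, the following holds with probability $1-O(1/K)$ over the initialization and the first batch. Outside a set of examples of probability $d^{-11}$, every expert with $y\langle w_m^{(0)},c_k\rangle\le0$ has a score under $\Theta^{(1)}$ that is more than $1$ below the largest score.*

**Road Map.** Appendix A turns routing collisions into errors and proves Theorem 4.1. Appendix B gives the constructions. Appendix C proves the lower bound and Corollary 4.4. Appendices D and E analyze the initialization and the training.

## 6 Conclusion and Future Work

On the cluster problem of Chen et al., each additional expert multiplies the number of clusters that a top-1 layer can handle by order $\log d$. Recovering the clusters is one way to solve the problem, but it can use exponentially more experts than necessary, and SGD can avoid this cost. Low dispatch entropy is therefore not required for accuracy.

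Several questions remain open. We do not know whether gradient methods can save the remaining factor $\log\log d$, or whether cubic experts can be trained with $M=o(K)$. For linear and cubic experts, our bounds determine the capacity exponent only up to a constant factor. It would also be interesting to find the corresponding law for routers that activate several experts.

## Appendix A. Proof of Theorem 4.1

**Lemma A.1.** *If $\mathcal D_\alpha=\mathcal D_\gamma$, then every deterministic routing rule and every choice of experts satisfy $\operatorname{err}(F)\ge\frac18\mathbb E\chi_{kk'}$.*

*Proof.* Give $x_{ab}$ the label $+1$ if $a=b$, and $-1$ otherwise. Condition the data distribution on $\{k,k'\}=\{i,j\}$ and $\epsilon=-y$. The four values of $(k,y)$ are equally likely. Since $\alpha$ and $\gamma$ are exchangeable, the four conditional laws are those of the four labeled inputs (5.2).

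Every expert $f$ satisfies
$$f(x_{ii})+f(x_{jj})=f(x_{ij})+f(x_{ji}),$$
because the same patches occur on both sides. It cannot be positive on both inputs on the left and negative on both inputs on the right. Hence the conditional error is at least $\chi_{ij}/4$. The event $\epsilon=-y$ has probability $1/2$ and is independent of $(k,k')$, which gives the claim. ∎

If $[K]$ is partitioned into at most $Q$ classes of sizes $n_1,n_2,\dots$, then Cauchy–Schwarz gives
$$\mathbb P(k,k'\text{ lie in the same class})=\frac{\sum_ln_l^2-K}{K(K-1)}\ge\frac{K/Q-1}{K-1}.\tag{A.1}$$
In particular, this probability is at least $1/Q-1/K$.

*Proof of Theorem 4.1.* Given $\beta$ and the Gaussian patches, the routing rule partitions $[K]$ into at most $M$ classes. The four inputs (5.2) go to one expert whenever $i$ and $j$ share a class. Apply (A.1), average over $\beta$ and the Gaussian patches, and use Lemma A.1. ∎

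## Appendix B. Proofs of Theorem 4.2 and Proposition 4.5

*Proof of Lemma 5.1.* On a quiet example,
$$\langle\theta(q,s),z\rangle=R^{q(k)}(sy\alpha-3\rho\beta)+R^{q(k')}s\epsilon\gamma+o(1),$$
and $-4\rho^2C_1\le sy\alpha-3\rho\beta\le-2C_2$.

If $\epsilon=s$ and $q(k')>q(k)$, the second term is at least $5\rho^2C_1R^{q(k)}$, so the score is at least $C_1-o(1)$. Otherwise the second term is at most $C_2R^{q(k)}$, so the score is at most $-C_2+o(1)$.

For $\sigma(t)=t^a$ with $a\in\{1,3\}$ and $q(k')>q(k)$, the expert with filter $w(q)$ satisfies
$$yf(x)\ge R^{a(L-q(k'))}\big((RC_1)^a-C_2^a\big)-o(1)>0.\qquad∎$$

Our ReLU experts use the ramp
$$\varphi(t)=\frac2{C_1}\big(\operatorname{ReLU}(t-C_1/2)-\operatorname{ReLU}(t-C_1)\big),$$
which equals $0$ for $t\le C_1/2$ and $1$ for $t\ge C_1$. In this appendix, "quiet" refers to the list of all signals, router vectors and filters in the construction.

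*Proof of Theorem 4.2.* Let $n=M-1$. We may assume $n\le\lceil\log_2K\rceil$. Indeed, that value already gives $L^n\ge K$, and surplus experts can repeat an earlier router vector so that they are never selected.

Assign addresses $(q_1(j),\dots,q_n(j))\in[L]^n$ to the clusters as evenly as possible. The probability that $k$ and $k'$ have the same address is at most
$$\frac{\lceil K/L^n\rceil-1}{K-1}\le L^{-n},$$
and it is zero if $K\le L^n$. By (5.1), it suffices to classify correctly every quiet example whose two addresses differ.

*ReLU experts.* For $m\in[n]$, let $\theta_m=\theta(q_m,+1)$, and let expert $m$ be linear with filter $w(q_m)$. This takes two ReLU filters. Let $\theta_M=0$. If one of the first $n$ scores is positive, the selected expert has a positive score and is correct by Lemma 5.1.

Otherwise expert $M$ is selected. Put $S(j)=\sum_mq_m(j)\ge1$. By Lemma 5.1, either $\epsilon=-1$ or $q_m(k')\le q_m(k)$ for all $m$. In the second case $S(k')\le S(k)-1$, because the addresses differ. Define
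$$g_M(u)=\sum_j\Big[S(j)\,\varphi(\langle v_j,u\rangle)-\big(S(j)-\tfrac12\big)\varphi(\langle c_j,u\rangle)\Big].$$
On a quiet example,
$$f_M(x)=S(k)\mathbf 1\{y=1\}+S(k')\mathbf 1\{\epsilon=1\}-S(k)+\tfrac12.$$
This is at least $1/2$ if $y=1$. If $y=-1$, it is at most $-1/2$ in both of the cases above.

*Linear or cubic experts.* Define $\tilde q_{2m-1}=q_m$ and $\tilde q_{2m}=L+1-q_m$ for $m\in[n]$. Since the addresses differ, $\tilde q_l(k')>\tilde q_l(k)$ for some $l\in[2n]$.

For every $l\le2n-1$ and $s\in\{\pm1\}$, take an expert with router vector $\theta(\tilde q_l,s)$ and filter $w(\tilde q_l)$. Add one expert with router vector $0$ and filter $w(\tilde q_{2n})$. The total is $4n-1=4M-5$.

If some score is positive, the selected expert is correct by Lemma 5.1. Otherwise the last expert is selected, and no $l\le 2n-1$ has $\tilde q_l(k')>\tilde q_l(k)$. The inequality must then hold for $l=2n$, so the last expert is correct. ∎

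*Proof of Proposition 4.5.* Index the experts by $s\in\{\pm1\}$, and set $\theta_s=s\sum_jR^jv_j$ and
$$g_s(u)=s\sum_j\Big[\big(K+\tfrac12-j\big)\varphi(s\langle v_j,u\rangle)-K\varphi(-s\langle v_j,u\rangle)+j\,\varphi(\langle c_j,u\rangle)\Big].$$
Consider a quiet example. Since $RC_1\ge5C_2$, the selected $s$ is the sign of the feature patch with index $\max\{k,k'\}$.

If $y=\epsilon$, then $s=y$ and $sf_s(x)=2K+1-k'>0$. If $y=-\epsilon$, then
$$sf_s(x)=k-\max\{k,k'\}+\tfrac12.$$
This is positive when $k>k'$, in which case $s=y$. It is negative when $k<k'$, in which case $s=-y$. The example is therefore classified correctly.

Negating $y$, $\epsilon$ and the Gaussian patches preserves the law of each cluster and negates both scores. Ties have probability zero, so each expert receives half of every cluster. ∎

**Remark B.1.** If $\alpha=\gamma=1$ almost surely, this proof works with the weights $j$ in place of $R^j$. The noise in the scores then has standard deviation $O(K^{3/2}/\sqrt d)$, so two experts handle $K=\lfloor d^{1/4}\rfloor$ clusters with error $\exp(-d^{\Omega(1)})$. Thus Theorem 4.3 needs some spread in the amplitudes.

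## Appendix C. Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Lemma 5.2.* An expert that repeats an earlier router vector is never selected, so we may assume that the $\theta_m$ are distinct. The case $M=1$ is trivial. For each pair $e=(m,m')$ with $m<m'$, define
$$u_j(e)=\langle\theta_m-\theta_{m'},v_j\rangle,\qquad r_j(e)=\langle\theta_m-\theta_{m'},c_j\rangle,$$
$$\nu(e)=\sigma_\zeta\|\theta_m-\theta_{m'}\|>0,\qquad D_j(e)=\max\{|u_j(e)|,\nu(e)\}.$$
Set
$$\mu=\frac1{6\kappa C_2M^2},\qquad\Gamma=\frac{4C_2+M}{C_1}.$$
A density on $[C_1,C_2]$ bounded by $\kappa$ forces $\kappa C_2\ge1$, so $\mu\le1$.

**Step 1: the feature weights.** Every ratio $u_j(e)/\nu(e)$ lies in $[-1/\sigma_\zeta,1/\sigma_\zeta]$. Partition this range into intervals of length at most $\mu/M$ inside $[-1,1]$, and into geometric intervals of ratio at most $1+\mu/M$ outside it. This takes $O(M\mu^{-1}\log d)=O(M^3\log d)$ intervals. Any two points $t,t'$ of one interval satisfy
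$$|t-t'|\le\frac\mu M\max\{|t|,1\}.\tag{C.1}$$

For each cluster $j$, choose a minimum spanning tree of the complete graph on $[M]$ with edge weights $D_j$. The *type* of $j$ records this tree and, for each tree edge $e$, the interval that contains $u_j(e)/\nu(e)$. By Cayley's formula, the number of types is at most
$$M^{M-2}(CM^3\log d)^{M-1}\le(CM^4\log d)^{M-1}.$$

Fix a type and a cluster $j_0$ of that type, and write $u=u_{j_0}$ and $D=D_{j_0}$. We claim that every cluster $j$ of this type satisfies
$$|u_j(e)-u(e)|\le\mu D(e)\quad\text{for every pair }e.\tag{C.2}$$
Each edge $e'$ on the tree path between the endpoints of $e$ has $D(e')\le D(e)$, since otherwise exchanging $e'$ for $e$ would give a lighter tree. By (C.1),
$$|u_j(e')-u(e')|\le\frac\mu MD(e')\le\frac\mu MD(e).$$
The difference $u_j(e)-u(e)$ is a signed sum of fewer than $M$ such terms. This proves (C.2).

**Step 2: the center weights.** Within the fixed type, put two clusters in the same class if they give the same answers to all the tests
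$$r_j(e)\ge l\mu D(e),\qquad e\text{ a pair},\quad l\in\mathbb Z,\quad|l|\le\lceil\Gamma/\mu\rceil.$$
The number $n_0$ of tests satisfies $M-1\le n_0=O(M^5)$. Each test asks whether the point $(\langle\theta_m-\theta_M,c_j\rangle)_{m<M}\in\mathbb R^{M-1}$ lies in a half-space that does not depend on $j$.

Lowering all thresholds slightly preserves the answers and moves the hyperplanes off these finitely many points. The number of classes within the type is therefore at most the number of regions cut out by $n_0$ hyperplanes in $\mathbb R^{M-1}$. This is at most
$$\sum_{l=0}^{M-1}\binom{n_0}l\le\Big(\frac{3n_0}{M-1}\Big)^{M-1}\le(CM^4)^{M-1}.$$
In total there are at most $(CM^8\log d)^{M-1}$ classes.

For $i,j$ in one class and any pair $e$, at least one of the following holds:

1. $|r_i(e)-r_j(e)|\le\mu D(e)$;
2. $r_i(e)$ and $r_j(e)$ have the same sign, and both have absolute value at least $\Gamma D(e)$.

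**Step 3: the four inputs collide.** Fix distinct $i,j$ in one class and a pair $e=(m,m')$. We drop $e$ from the notation. Then
$$h_m(x_{ab})-h_{m'}(x_{ab})=\beta r_a+\alpha u_b-\gamma u_{\bar b}+\nu Z,\tag{C.3}$$
where $Z\sim N(0,1)$ is common to the four inputs and independent of $\alpha,\beta,\gamma$. We show that the four values (C.3) have the same nonzero sign, except with probability $M^{-2}$.

In case 1, (C.2) shows that each value is within $3C_2\mu D$ of
$$X=\beta r_i+(\alpha-\gamma)u+\nu Z.$$
The density of $X$ is at most $\kappa/D$. To see this, condition on everything except $\alpha$ if $D=|u|$, and on everything except $Z$ if $D=\nu$. Hence
$$\mathbb P(|X|\le3C_2\mu D)\le6\kappa C_2\mu=M^{-2}.$$

In case 2, we have $|\beta r_a|\ge(4C_2+M)D$, while (C.2) gives $|\alpha u_b-\gamma u_{\bar b}|\le4C_2D$. All four values have the sign of $r_i$ unless $|Z|\ge M$, which has probability at most $M^{-2}$.

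There are fewer than $M^2/2$ pairs. With probability at least $1/2$, the four inputs therefore induce the same strict ordering of the scores. ∎

*Proof of Theorem 4.3.* Let $Q=(CM^8\log d)^{M-1}$. Lemma 5.2 and (A.1) give $\mathbb E\chi_{kk'}\ge\frac12(1/Q-1/K)$. Now apply Lemma A.1. ∎

*Proof of Corollary 4.4.* If $L^{M-1}\ge2N$, then either $L^{M-1}\ge K$ or $L^{-(M-1)}\le\delta/2$. Theorem 4.2 therefore gives
$$M^*-1\le\left\lceil\frac{\log(2N)}{\log L}\right\rceil.\tag{C.4}$$
Conversely, Theorem 4.3 with $M=M^*$ gives $1/Q\le16\delta+1/K\le17/N$. Taking logarithms,
$$(M^*-1)(\log\log d+8\log M^*+C)\ge\log N-\log17.\tag{C.5}$$
We have $\log L=\log\log d-O(1)$, and (C.4) implies $M^*\le\log d$. Together with $M^*\ge1$, the two displays give the order of $M^*$.

If $N=(\log d)^{a+o(1)}$, then $M^*$ is bounded, and the displays read $a-o(1)\le M^*-1\le\lceil a+o(1)\rceil$. For non-integer $a$, this forces $M^*-1=\lceil a\rceil$.

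For routing by cluster, Theorem 4.1 gives $1/M\le8\delta+1/K\le9/N$. ∎

## Appendix D. Initialization of the Model

From now on we work in the setting of Theorem 4.6. Here $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in $d$, and $K_0$ is taken large enough. The variables
$$a_{mj}=\langle w_m^{(0)},v_j\rangle,\qquad b_{mj}=\langle w_m^{(0)},c_j\rangle$$
are independent standard Gaussians. Choose a constant $H>0$ with
$$\tanh(C_1H)\ge1-\frac1{6\rho^2}.$$
Let $p_0=\mathbb P(N(0,1)\ge H)^3$, and set $C_0=\max\{3/p_0,\ 8/C_1^2\}$.

**Lemma D.1.** *With probability $1-O(1/K)$, the following hold.*

1. *All $|a_{mj}|$ and $|b_{mj}|$ are at most $3\sqrt{\log K}$, and all $\|w_m^{(0)}\|\le2\sqrt d$.*
2. *For all $k\ne k'$ and all signs $y,\epsilon$, some $m$ has $yb_{mk}\ge H$, $\epsilon b_{mk'}\ge H$ and $a_{mk}\ge H$.*
3. *For all $m\ne m'$, some $j$ has $b_{mj}\ge H$ and $b_{m'j}\le0$.*

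*Proof.* By Gaussian tail bounds, the first statement fails with probability at most $4KMK^{-9/2}+Me^{-d/2}$. By independence and a union bound, the second fails with probability at most $4K^2(1-p_0)^M\le4/K$. In the same way, the third fails with probability at most $M^2(1-p_0)^K$. ∎

## Appendix E. Proof of Theorem 4.6

Fix an initialization that satisfies Lemma D.1. Set
$$G=1+6C_2+4P\sigma_p,\qquad\eta=G^{-2}.$$
The activation is odd and satisfies
$$\lambda\le\sigma'(t)\le2,\qquad|\sigma(t)-t\sigma'(t)|=|\tanh t-t\operatorname{sech}^2t|\le1.\tag{E.1}$$
If all Gaussian patches of an example have norm at most $2\sigma_p$, then
$$\|z\|\le G/2,\qquad\|\nabla_{w_m}f_m(x)\|\le G,\qquad|f_m(x)|\le G\|w_m\|.\tag{E.2}$$
A batch of such examples moves $W$ by at most $\eta G\le1$.

### E.1 Router Learning Stage

At $t=0$, every $\pi_m$ equals $1/M$, and the $m_i$ are uniform and independent of the data. Define
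$$\psi(t)=\frac{2t}{1+e^{t/M}}=t-t\tanh\frac t{2M},\qquad\Lambda=\frac{\eta_{r,0}}{2KM^2},$$
$$\hat\theta_m=\frac{KM}B\sum_{i=1}^B\mathbf 1\{m_i=m\}\,\psi\big(y_if_m(x_i)\big)z_i.$$
Since $\nabla_{\theta_m}\pi_{m_i}=\pi_{m_i}(\mathbf 1\{m_i=m\}-\pi_m)z_i$, the first update is
$$\theta_m^{(1)}=\Lambda\Big(\hat\theta_m-\frac1M\sum_{m'}\hat\theta_{m'}\Big).\tag{E.3}$$
The subtracted vector is common to all experts, so it affects neither the routing nor the softmax.

Write $\bar\alpha=\mathbb E\alpha$ and $\bar\beta=\mathbb E\beta$, and put
$$U_{mj}=\bar\alpha\,\mathbb E_\beta\tanh(\beta b_{mj}),\qquad V_{mj}=\bar\beta\,\mathbb E_\alpha\tanh(\alpha a_{mj}).$$

**Lemma E.1.** *With probability $1-O(1/K)$ over the first batch, we have $\|W^{(1)}-W^{(0)}\|\le1$ and, uniformly in $m$ and $j$,*
$$\langle\hat\theta_m,v_j\rangle=U_{mj}+o(1),\qquad\langle\hat\theta_m,c_j\rangle=V_{mj}+o(1),\qquad\|\hat\theta_m\|=O(\sqrt K).$$

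*Proof.* The first claim follows from (E.2), except with probability $BPe^{-d/2}$. For the others we use
$$|\psi(t)|\le2|t|,\qquad|\psi(t)-t|\le\frac{t^2}{2M},\qquad|\psi'(t)|\le3.$$
By Lemma D.1(1) and the choice of $\lambda$, each of the three signal patches contributes $O(1)$ to $f_m$. Each $\langle w_m^{(0)},\xi_p\rangle$ is Gaussian with variance at most $4\sigma_p^2$. Hence $\mathbb Ef_m^4=O(1)$, and this also holds conditionally on the signal patches.

Split the mean of $\hat\theta_m$ as
$$\mathbb E\hat\theta_m=K\,\mathbb E[yf_mz_{\rm sig}]+K\,\mathbb E\big[(\psi(yf_m)-yf_m)z_{\rm sig}\big]+K\,\mathbb E[\psi(yf_m)\zeta].$$

*First term.* Since $\sigma$ is odd,
$$yf_m=\sigma(\alpha a_{mk})+y\sigma(\beta b_{mk})+y\epsilon\sigma(\gamma a_{mk'})+y\sum_p\sigma(\langle w_m^{(0)},\xi_p\rangle).$$
Multiply by $z_{\rm sig}=y\alpha v_k+\beta c_k+\epsilon\gamma v_{k'}$, and average over the signs and the Gaussian patches. Only two products survive, and the first term equals
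$$\sum_j\Big[\bar\alpha\,\mathbb E_\beta\sigma(\beta b_{mj})\,v_j+\bar\beta\,\mathbb E_\alpha\sigma(\alpha a_{mj})\,c_j\Big].$$
Its coordinates are $U_{mj}$ and $V_{mj}$, up to $O(\lambda\sqrt{\log K})=o(1)$.

*Second term.* This vector lies in the span of the signals. Each coordinate of $z_{\rm sig}$ is bounded by $C_2$ and is nonzero with probability at most $2/K$. By the conditional moment bound, every coordinate of the second term is $O(1/M)$.

*Third term.* Gaussian integration by parts shows that it equals
$$\frac{K\sigma_p^2}d\sum_p\mathbb E\big[y\,\psi'(yf_m)\,\sigma'(\langle w_m^{(0)},\xi_p\rangle)\big]\,w_m^{(0)}.$$
The scalar in front of $w_m^{(0)}$ is $O(K/d)$. The norm of this term is thus $O(K/\sqrt d)=O(\sqrt K)$, and its signal coordinates are $O(d^{-\tau}\sqrt{\log K})=o(1)$.

So the three estimates hold for $\mathbb E\hat\theta_m$. Finally, $\mathbb E\|z\|^4=O(1)$ gives
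$$\sum_m\mathbb E\|\hat\theta_m-\mathbb E\hat\theta_m\|^2=O(K^2M^3/B)=O(M^3/K^2).$$
By Markov's inequality, all these deviations are at most $K^{-1/4}$, except with probability $O(M^3K^{-3/2})=O(1/K)$. ∎

Fix a first batch as in Lemma E.1, and define
$$\bar w_m=\sum_j\operatorname{sign}(b_{mj})\,c_j.$$
Call an example *regular* if

- it is quiet for all the vectors $\hat\theta_m$ and $\bar w_m$;
- its Gaussian patches have norm at most $2\sigma_p$;
- $|\langle\hat\theta_m-\hat\theta_{m'},z\rangle|\ge d^{-12}$ for all $m\ne m'$.

Lemma D.1(3) and Lemma E.1 give $\|\hat\theta_m-\hat\theta_{m'}\|\ge\frac56C_1-o(1)$. Given $z_{\rm sig}$, the inner product in the third condition is therefore Gaussian with standard deviation $\Omega(d^{-1/2})$. Thus a fresh example satisfies
$$\mathbb P(\text{not regular})\le\omega_d+Pe^{-d/2}+O(M^2d^{-23/2})\le d^{-11}.\tag{E.4}$$

*Proof of Lemma 5.3.* We prove the conclusion for every regular example. By Lemma E.1,
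$$\langle\hat\theta_m,z\rangle=y\alpha U_{mk}+\beta V_{mk}+\epsilon\gamma U_{mk'}+o(1).$$
Let $S=(\alpha+\gamma)\bar\alpha+\beta\bar\beta\le3C_2^2$. For the expert supplied by Lemma D.1(2), the right side is at least
$$\Big(1-\frac1{6\rho^2}\Big)S-o(1)\ge S-\frac{C_1^2}2-o(1).$$
If $yb_{mk}\le0$, then $yU_{mk}\le0$. Since $|U_{mj}|\le\bar\alpha$ and $|V_{mj}|\le\bar\beta$, the right side for such an expert is at most
$$S-\alpha\bar\alpha+o(1)\le S-C_1^2+o(1).$$
By (E.3), the two scores differ by at least $\Lambda C_1^2/3$. This exceeds $1$, because $\Lambda\ge4/C_1^2$ under either schedule. ∎

Let $\mathcal E$ be the event that all examples drawn at times $1,\dots,T$ are regular. Since $TB\le d^8$, (E.4) gives $\mathbb P(\mathcal E)\ge1-d^{-3}$.

**Lemma E.2.** *On $\mathcal E$, at every time $t\in[T]$, every regular example is sent to an expert $m$ with $yb_{mk}>0$. This holds with or without the routing perturbations.*

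*Proof.* Under schedule (a), $\Theta^{(t)}=\Theta^{(1)}$, and perturbations in $[0,1]$ cannot close a gap larger than $1$.

Under schedule (b), we have $\Lambda\ge d^{14}$. We show by induction that $\|\theta_m^{(t)}-\theta_m^{(1)}\|\le(t-1)/T$ for all $m$. Assume this at time $t$, and take a regular example. Its best expert under $\Theta^{(1)}$ leads by at least $\Lambda d^{-12}\ge d^2$. By (E.2), this expert still leads by at least $d^2-G\ge d$ under $\Theta^{(t)}$. It is therefore selected, and it has $yb_{mk}>0$ by the preceding proof.

The same lead gives $|\mathbf 1\{m_i=m\}-\pi_m|\le Me^{-d}$ for every $m$ and every example of batch $t$. On $\mathcal E$, we also have $|f_m(x_i)|\le G(2\sqrt d+T)=O(d^4)$. The update of $\theta_m$ thus has norm $O(d^{19}Me^{-d})\le1/T$, which completes the induction. ∎

### E.2 Expert Learning Stage

**Lemma E.3.** *On $\mathcal E$, we have $\frac1T\sum_{t=1}^T\mathcal L^{(t)}=O(Md^{-3})$.*

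*Proof.* We compare the iterates with $W^*=(A\bar w_1,\dots,A\bar w_M)$, where
$$A=\frac{2(P+3eM\log d)}{\lambda C_1}=O(\log^3d).$$
Take an example of batch $t$ that is sent to expert $m$. Write $w,f,\pi$ for $w_m^{(t)},f_m(x),\pi_m(x)$, and let $\nabla f$ be the gradient in $w$. The selected score is within $1$ of the largest score, so $\pi\ge1/(eM)$.

By Lemma E.2, $y\langle\bar w_m,c_k\rangle=1$. The vector $\bar w_m$ is orthogonal to both feature patches. So (E.1) and regularity give
$$y\langle\nabla f,\bar w_m\rangle\ge\lambda C_1-2Pd^{-\tau/8}\ge\frac{\lambda C_1}2,\qquad|f-\langle\nabla f,w\rangle|\le P.$$
Put $u=y\pi f$ and $u^*=u-y\pi\langle\nabla f,w-A\bar w_m\rangle$. Then
$$u^*\ge\pi\Big(\frac{A\lambda C_1}2-P\Big)\ge3\log d.$$
By convexity of $\ell$, the gradient $g$ of this example's loss with respect to $W$ satisfies
$$\langle g,W^{(t)}-W^*\rangle=\ell'(u)(u-u^*)\ge\ell(u)-\ell(u^*)\ge\ell(u)-d^{-3}.$$
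It also satisfies $\|g\|^2\le G^2\ell'(u)^2\le G^2\ell(u)$.

Average both inequalities over the batch, using Jensen's inequality for the second. Since $\eta G^2=1$, we obtain
$$\|W^{(t+1)}-W^*\|^2\le\|W^{(t)}-W^*\|^2-\eta\mathcal L^{(t)}+2\eta d^{-3}.$$
Now sum over $t\in[T]$. The claim follows from $T=d^4$ and
$$\|W^{(1)}-W^*\|^2=O(Md+MKA^2)=O(Md).\qquad∎$$

### E.3 Generalization Results

Let $F_t$ be the layer at time $t$, and let $X_t$ be the fraction of batch $t$ with $y_if_{m_i}(x_i)\le0$. Then $X_t\le\min\{1,\mathcal L^{(t)}/\log2\}$.

The batch is independent of $F_t$. With probability $1/M$, the expert $m(x_i)$ receives the largest perturbation, and it is then selected. Hence $\mathbb E[X_t\mid F_t]\ge\operatorname{err}(F_t)/M$. By Lemma E.3,
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\operatorname{err}(F_t)\Big]\le M\big(O(Md^{-3})+\mathbb P(\mathcal E^c)\big)\le d^{-2}.$$
By Markov's inequality, the returned iterate has error at most $1/d$, except with probability $1/d$.

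On $\mathcal E$, the second property in Theorem 4.6 follows from Lemma E.2 and (E.4). Adding the failure probabilities of Lemma D.1, Lemma E.1 and $\mathcal E$ gives a total of $O(1/K)$. ∎

## References

- J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu and G. Yang (2022). High-dimensional asymptotics of feature learning: How one gradient step improves the representation. *NeurIPS*.
- E. Boix-Adserà and P. Rigollet (2025). The power of fine-grained experts: Granularity boosts expressivity in Mixture of Experts. arXiv:2505.06839.
- A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz (2018). SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*.
- A. Candocia, A. Varma and M. Davenport (2026). Provably learning mixtures of linear experts. arXiv:2611.05184.
- Z. Chen, Y. Deng, Y. Wu, Q. Gu and Y. Li (2022). Towards understanding mixture of experts in deep learning. arXiv:2208.02813.
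- A. Damian, J. D. Lee and M. Soltanolkotabi (2022). Neural networks can learn representations with gradient descent. *COLT*.
- N. Dikkala, N. Ghosh, R. Meka, R. Panigrahy, N. Vyas and X. Wang (2023). On the benefits of learning to route in mixture-of-experts models. *EMNLP*.
- W. Fedus, B. Zoph and N. Shazeer (2022). Switch Transformers: Scaling to trillion parameter models with simple and efficient sparsity. *JMLR* 23.
- P. Indyk and T. Wagner (2017). Near-optimal (Euclidean) metric compression. *SODA*.
- R. A. Jacobs, M. I. Jordan, S. J. Nowlan and G. E. Hinton (1991). Adaptive mixtures of local experts. *Neural Computation* 3.
- Z. Ji and M. Telgarsky (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*.
- R. Kawata, K. Matsutani, Y. Kinoshita, N. Nishikawa and T. Suzuki (2025). Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. *ICML*; arXiv:2506.01656.
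- D. J. Kleitman and J. Spencer (1973). Families of $k$-independent sets. *Discrete Mathematics* 6.
- I. Lasy, N. Y. Cai and K. Ayonrinde (2026). RouterInterp: Understanding superposed specialisation in mixture of experts routing. arXiv:2610.11775.
- Y. LeCun, L. Bottou, G. B. Orr and K.-R. Müller (1998). Efficient BackProp. In *Neural Networks: Tricks of the Trade*.
- F. Liao and A. Kyrillidis (2026). Guided by the experts: Provable feature learning dynamic of soft-routed mixture-of-experts.
- S. Muroga (1971). *Threshold Logic and Its Applications*. Wiley.
- N. Shazeer et al. (2017). Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. *ICLR*.
- Y. Su, H. Tang, Z. Gong and Y. Liu (2026). Sparsity is combinatorial depth: Quantifying MoE expressivity via tropical geometry. arXiv:2602.03204.
- M. Wang and W. E (2025). On the expressive power of mixture-of-experts for structured complex tasks. arXiv:2505.24205.
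- X. Wang, S. Hayou and E. Nalisnick (2026). The myth of expert specialization in MoEs: Why routing reflects geometry, not necessarily domain expertise. arXiv:2604.09780.
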